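# Ray-dependent competitive ratios in deterministic star search with turn cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the search for a hidden target on $m$ concurrent rays, when each ray has its own turn cost and its own required competitive ratio. We determine exactly which vectors of ratios are achievable, up to an additive term, by deterministic strategies. For one searcher, a vector $(c_1,\dots,c_m)$ of ratios larger than 1 is achievable if and only if
$$\prod_{i=1}^m\Big(1+\frac{2z}{c_i-1}\Big)\le z\quad\text{for some } z>0 .$$
A round-robin strategy always suffices, however unequal the ratios are. The characterization extends to $p<m$ searchers who are charged their total cost, and to countably many rays. It also describes the guarantees that can be attained when $m$ online algorithms are combined deterministically in arbitrary metrical task systems. We obtain the optimal additive term when the turn costs are proportional to certain explicit weights, a case that includes identical rays. If a separate additive term is prescribed on each ray, we show that the problem becomes NP-hard.

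*Keywords:* Search and exploration problems, turn cost, competitive analysis of online algorithms.

## 1. Introduction

In *star search*, a searcher starts at the common origin of $m$ infinite rays and looks for an immobile target, which lies on an unknown ray at an unknown distance $h$. A strategy has *competitive ratio* $c$ and *additive term* $B$ if it always finds the target at cost at most $ch+B$. The problem is a basic model for dividing effort among alternatives when it is expensive to return to one that has been abandoned. A *turn cost* adds a fixed charge to each change of direction.

The classical analysis treats all rays alike. An exchange argument shows that one may restrict attention to *round-robin* strategies, which visit the rays in a fixed cyclic order. Only the depths then remain to be chosen, and they are governed by one infinite linear program. Angelopoulos, Arsénio and Dürr [4] showed how to derive valid lower bounds from this program. They closed by pointing out that a suitable program may be unavailable once the optimal order of the visits is unknown.

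This difficulty appears as soon as the alternatives are unequal. One ray may be recommended by a prediction, or the rays may stand for heuristics that we trust to different degrees. We then ask for a ratio $c_i$ on each ray $i$. The exchange argument breaks down, and it is natural to expect that important rays should be visited more often than the others. In this paper we determine all achievable vectors $(c_1,\dots,c_m)$, and show that this expectation is wrong. A single searcher should visit all rays equally often, and adapt only the depths.

### 1.1. Related work

For identical rays, the optimal ratio is 9 on the line [9] and, as shown by Gal [15] (see also [1, 8]), it is in general
$$1+2M_m,\qquad M_m=\frac{m^m}{(m-1)^{m-1}} .$$
Turn cost was introduced by Demaine, Fekete and Gal [12]. They stated that the best additive term at this ratio is $(M_m-m)d$ for turn cost $d$, and the proof of the lower bound was corrected in [4]. Bose and De Carufel [10] found the trade-off between the ratio and the additive term on the line.

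With $p$ searchers there are two cost measures. For the total distance, Kao, Ma, Sipser and Yin [16] proved that the optimal deterministic ratio is $p+2M_{m-p+1}$. For the elapsed time we refer to [17, 18], and to [5] for turn costs. The potential function of Kupavskii and Welzl [17] handles arbitrary orders of visits, with the same ratio on all rays.

Unequal ratios have been studied in connection with predictions. Angelopoulos determined the optimal trade-off between the two directions of the line [2], and gave near-tight bounds for a star with one predicted ray [3]. The weighted search problem of [6] is different, since its weights are attached to multiple targets.

Unequal ratios also arise when online algorithms are combined. For paging, Fiat *et al.* [14] proved that one can always be $c_i$-competitive against the $i$-th of $m$ given algorithms, for all $i$ simultaneously, if and only if $\sum_i 1/c_i\le1$. In general metric spaces, algorithms are combined by means of star search [13]. Azar, Broder and Manasse [7] treated algorithms of unequal quality, with bounds that are optimal up to constant factors. To our knowledge, the exact region of achievable ratios was not known for any $m\ge3$.

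### 1.2. Contribution of this paper

All strategies in this paper are deterministic, and several searchers are charged their total cost. Our main result, Theorem 3, characterizes the achievable vectors for all $1\le p<m$ and all turn costs. It suffices to dedicate $p-1$ searchers to the most demanding rays, and to let the last one serve the others in round-robin order. The deterministic bounds of [15] and [16] are the symmetric points of this region.

For one searcher, the Pareto-optimal vectors are exactly
$$c_i=1+\frac{2}{\theta_i\prod_{k\ne i}(1-\theta_k)},\qquad \theta_i>0,\quad \sum_i\theta_i=1 .$$
At each of them, the excursions that explore new territory must eventually follow a round-robin order. As special cases and consequences, we obtain the exact trade-off for one predicted ray, and the counterpart of the theorem of [14] for arbitrary metrical task systems.

The same argument bounds the additive term from below. The bound is tight when the turn costs are proportional to weights defined in Section 2. For identical rays it yields the main theorem of [4, 12], together with its extension to $p$ searchers.

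In more technical terms, we avoid linear programming and track the cost of those excursions that have since been repeated to a greater depth. Each return to ray $i$ multiplies this wasted cost by at least a factor that depends only on $i$. The resulting bound is a product over the rays, so it does not depend on the order of the visits. Passing to an infimum of ratios, as we do, is a standard device for doubling problems. The new ingredient is the quantity to which it is applied.

Section 2 defines the model and the strategy. Section 3 states the lower bound and derives the main results, and Section 4 proves the lower bound. Section 5 treats infinitely many rays, the combination of online algorithms, and NP-hardness.

## 2. Ray-dependent guarantees and a round-robin strategy

### 2.1. Preliminaries and definitions

There are $m$ rays and $p$ searchers, with $1\le p<m$. Until Section 5, $m$ is finite. The searchers start at the origin and may move simultaneously. A searcher pays one unit per unit of distance. When it changes from outward to inward motion on ray $i$, it pays $d_i\ge0$ before it moves on. In [4, 12] the turn cost is split between the far end of an excursion and the origin; for a single searcher who makes out-and-back excursions, this gives the same discovery costs.

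We use the total cost as a clock, and call it *time*. Idling is allowed. Let $y_i(t)$ be the distance from the origin of the outermost searcher on ray $i$ at time $t$. If there is none, then $y_i(t)=0$ and the ray is *vacant*. Let $h_i(t)=\max_{s\le t}y_i(s)$ be the explored depth, and let $L_i(t)$ be the cost incurred on ray $i$ up to time $t$. Every strategy has the following two properties.

- **(S1)** The functions $y_i$ are continuous, at most $p$ of them are positive at any time, and $\sum_iL_i(t)\le t$.
- **(S2)** If $y_i(s)=0$ and $s\le u\le t$, then $L_i(t)-L_i(s)\ge y_i(u)$. If moreover $y_i(t)=0<y_i(u)$, then $L_i(t)-L_i(s)\ge 2y_i(u)+d_i$.

Let $c=(c_1,\dots,c_m)$, where $0<c_1\le\dots\le c_m$. A strategy is *$(c,B)$-competitive* if every target at distance $h>0$ on ray $i$ is found by time $c_ih+B$. By placing the target just beyond the explored depth, we see that this is equivalent to
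$$t\le c_i\,h_i(t)+B\qquad\text{for all } t\ge0 \text{ and all } i. \tag{1}$$
We say that $c$ is *achievable* if some strategy is $(c,B)$-competitive for a finite $B$.

Since $t\ge\sum_ih_i(t)$, an achievable vector satisfies $\sum_i1/c_i\le1$. In particular,
$$\sum_{i\le p}\frac1{c_i}<1. \tag{2}$$
Assuming (2), we define
$$\omega=1-\sum_{i<p}\frac1{c_i},\qquad a_i=\frac{2}{\omega c_i-1}\quad(p\le i\le m),\qquad P(z)=\prod_{i=p}^m(1+a_iz). \tag{3}$$
The *weights* satisfy $a_p\ge\dots\ge a_m>0$. For one searcher, $\omega=1$ and $a_i=2/(c_i-1)$.

If $P(z)\le z$ has a positive solution, we denote the smallest one by $z_0$. Then $P(z_0)=z_0$, and we set
$$\kappa=1-\prod_{i>p}(1+a_iz_0)^{-1}=1-a_p-\frac1{z_0}\in(0,1). \tag{4}$$

### 2.2. The strategy

**Lemma 1.** *Suppose that (2) holds and that $P(z)\le z$ has a positive solution. Let $D>0$ satisfy $d_i\le Da_i$ for all $i\ge p$. Then there is a $(c,\kappa D)$-competitive strategy.*

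*Proof.* Let $B=\kappa D$. One searcher visits the rays $m,m-1,\dots,p$ cyclically. Let $r_j$ be the ray of its $j$-th excursion. The depth of this excursion is $x_j$, where
$$S_1=D-B,\qquad S_{j+1}=(1+a_{r_j}z_0)S_j,\qquad x_j=\frac{a_{r_j}z_0S_j-d_{r_j}}2 .$$
The depths are positive, because $z_0S_1=(1+a_pz_0)D>D$, and they tend to infinity. Excursion $j$ costs $S_{j+1}-S_j$, so this searcher has paid $S_j-S_1$ when the excursion begins.

Let $i=r_j$. If $j$ is the first excursion on ray $i$, then $S_j\le S_1\prod_{k>p}(1+a_kz_0)=D$, and we set $x_{j'}=0$. Otherwise, let $j'$ be the preceding excursion on ray $i$. Then
$$S_j=P(z_0)S_{j'}=z_0S_{j'}=\frac{2x_{j'}+d_i}{a_i}.$$
In both cases,
$$S_j-S_1\le \frac{2x_{j'}}{a_i}+B. \tag{5}$$
A target found in excursion $j$ has distance $h>x_{j'}$. It is therefore found when this searcher's own cost $s$ is at most $(1+2/a_i)h+B=\omega c_ih+B$.

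Each ray $i<p$ receives a dedicated searcher, which never turns and is kept at distance $\max(0,s-B)/(\omega c_i)$. For $s\le B$ the total cost is $t=s$. For $s\ge B$ it satisfies $t-B=(s-B)/\omega$. Hence (1) holds on all rays. □

## 3. Finding the achievable ratios and the additive term

The following is our main technical theorem. It makes no assumption on the order in which the rays are visited, nor on how they are shared among the searchers. Its proof is deferred to Section 4.

**Theorem 2.** *Assume (2), and let $D\ge0$ satisfy $d_i\ge D\,a_{\max(i,p)}$ for all $i$. If some strategy is $(c,B)$-competitive, then $P(z)\le z$ has a positive solution, and $B\ge\kappa D$.*

We now combine this theorem with Lemma 1.

**Theorem 3.** *For all $1\le p<m$ and all turn costs, the vector $c$ is achievable if and only if (2) holds and $P(z)\le z$ for some $z>0$.*

*Proof.* Apply Theorem 2 with $D=0$, and Lemma 1 with $D$ sufficiently large. □

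**Theorem 4.** *Let $c$ be achievable, and let $B^*$ be the infimum of the additive terms that can be attained with $c$. Then*
$$\kappa\,\min_{i}\frac{d_i}{a_{\max(i,p)}}\ \le\ B^*\ \le\ \kappa\,\max_{i\ge p}\frac{d_i}{a_i}.$$
*In particular, if $d_i=D\,a_{\max(i,p)}$ for all $i$ and some $D>0$, then the optimal additive term is exactly $(1-a_p-1/z_0)D$.*

*Proof.* The lower bound is Theorem 2. The upper bound is Lemma 1, where we let $D\to0$ if the maximum is zero. □

Consider identical rays, with ratio $c$ and turn cost $d>0$, and put $n=m-p+1$. All weights equal $a=2/(c-p)$. The inequality $(1+az)^n\le z$ is solvable if and only if $1/a\ge M_n$, so the optimal ratio is $p+2M_n$, as in [16]. At this ratio $z_0=(n/(n-1))^n$ and $D=M_nd$. Hence the optimal additive term is
$$(M_n-n)\,d .$$
For $p=1$ this is the result of [4, 12].

We next describe the region for one searcher. An achievable vector is *Pareto-optimal* if no entry can be decreased while the others are kept fixed.

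**Corollary 5.** *Let $p=1$. A vector $c$ with $c_1>1$ is achievable if and only if there is $\theta\in(0,1)^m$ such that*
$$\frac2{c_i-1}\le\theta_i\prod_{k\ne i}(1-\theta_k)\qquad\text{for all } i. \tag{6}$$
*It is Pareto-optimal if and only if (6) holds with equality for some $\theta\in(0,1)^m$ with $\sum_i\theta_i=1$. In that case $z_0$ is the only positive solution of $P(z)\le z$, and $\theta_i=a_iz_0/(1+a_iz_0)$.*

*Proof.* If $P(z)\le z$, put $\theta_i=a_iz/(1+a_iz)$. The right-hand side of (6) is then $a_iz/P(z)\ge a_i$. Conversely, given (6), put $z=\prod_k(1-\theta_k)^{-1}$. Then $1+a_iz\le(1-\theta_i)^{-1}$, and so $P(z)\le z$. Under this correspondence, equality in (6) for all $i$ means that $P(z)=z$.

The function $\ln(P(z)/z)$ is strictly convex in $\ln z$, tends to infinity at both ends, and is strictly increasing in each $a_i$. Thus $c$ is Pareto-optimal exactly when the minimum of this function is zero. Its derivative with respect to $\ln z$ is $\sum_i\theta_i-1$, which gives the claim. □

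The expressions on the right of (6) are familiar from another subject: they describe the capacity region of the collision channel without feedback [19].

Suppose that ray 1 is predicted to contain the target. We seek a ratio $c_1$ if the prediction is correct, and a ratio $c_2\ge c_1$ in any case. By Corollary 5, the optimal pairs are
$$c_1=1+\frac{2}{\theta\,q^{m-1}},\qquad c_2=1+\frac{2(m-1)}{(1-\theta)^2q^{m-2}},\qquad\text{where } q=1-\frac{1-\theta}{m-1},\quad \frac1m\le\theta<1 .$$

Without turn cost, it is customary to assume $h\ge1$ and to allow no additive term. For one searcher this convention gives the same region. Such a guarantee implies (1) with $B=c_m$. Conversely, take $D$ in Lemma 1 so small that the first round stays below depth 1. The target is then found by time $S_j+h\le c_ih$.

## 4. Analysis of the restarts

The goal of this section is to prove Theorem 2. We fix a $(c,B)$-competitive strategy and a number $D$ as in that theorem, and we write $\gamma_i=1/c_i$.

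We may assume that $h_i(B)>0$ for all $i$. Indeed, by (1) this holds if $B$ is replaced by any larger number, and the bound $B\ge\kappa D$ passes to the limit.

For each ray $i$ we define times $v_1<w_1<v_2<w_2<\cdots$ as follows.

- $v_1$ is the first time $t\ge B$ at which the ray is vacant.
- $w_k$ is the last time at which $h_i(t)=h_i(v_k)$. It is finite by (1).
- $v_{k+1}$ is the first time after $w_k$ at which the ray is vacant.

The sequence stops if the required vacancy never occurs. By continuity, $y_i(w_k)=h_i(w_k)>0$. We call $w_k$ a *restart* of ray $i$: at this moment, exploration resumes after the ray has been abandoned. Its *charge* is $2h_i(w_k)+d_i$.

Restarts of the same ray are at least $2h_i(B)$ apart. Every time $t\ge B$ at which ray $i$ is vacant lies in some interval $[v_k,w_k)$. Since some ray is vacant at every time, there are infinitely many restarts in total.

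**Lemma 6.** *For $t\ge B$, let $R_i(t)$ be the total charge of the restarts of ray $i$ at times at most $t$. Then $L_i(t)\ge R_i(t)+h_i(t)$. If the ray is vacant at time $t$, then $L_i(t)$ is at least $R_i(t)$ plus the charge of its next restart.*

*Proof.* Put $v_0=0$. The depth $h_i(v_k)=h_i(w_k)$ is reached between $v_{k-1}$ and $v_k$, and the ray is vacant at both of these times. By (S2), $L_i(v_k)$ is at least the total charge of $w_1,\dots,w_k$. This proves both claims for $t\in[v_k,w_k)$.

At all other times $t\ge B$ the ray is not vacant. If $w_k\le t<v_{k+1}$, then the depth $h_i(t)$ is reached during $[w_k,t]$, and (S2) gives $L_i(t)\ge L_i(v_k)+h_i(t)$. If $t<v_1$, then $R_i(t)=0$ and $L_i(t)\ge h_i(t)$. Here a time $v_k$ that does not exist is read as $\infty$. □

We number the restarts of all rays chronologically, breaking ties arbitrarily. Let restart $j$ have time $t_j$, ray $r_j$ and charge $K_j$. Put $\bar r_j=\max(r_j,p)$, and define
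$$s_j=t_j-B,\qquad \tau_j=(\omega-\gamma_{\bar r_j})\,s_j+D,\qquad N_j=D-B+\sum_{l<j}K_l .$$
Up to a constant, $N_j$ is the cost wasted before restart $j$, and $\tau_j$ is a rescaled time. We have $\tau_j\ge0$ by (2), and $N_j$ increases to infinity.

We call an index $i$ with $\bar r_j\le i\le m$ a *label* of restart $j$. For every such label,
$$K_j\ \ge\ 2\gamma_{r_j}s_j+d_{r_j}\ \ge\ a_i\tau_j+2(\gamma_{r_j}-\gamma_i)s_j\ \ge\ a_i\tau_j . \tag{7}$$
The first inequality is (1). The second holds because $a_i(\omega-\gamma_{\bar r_j})\le a_i(\omega-\gamma_i)=2\gamma_i$ and $a_iD\le a_{\bar r_j}D\le d_{r_j}$. The third holds because $i\ge r_j$.

The next lemma bounds the present time from below in terms of future restarts.

**Lemma 7.** *For every $j$ there is a set $U_j$ of $m-p+1$ restarts, whose smallest element is $j$, with the following property. Its elements $l$ can be given distinct labels $i(l)\in\{p,\dots,m\}$ so that*
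$$\tau_j\ge N_j+\sum_{l\in U_j}a_{i(l)}\tau_l .$$
*If $p=1$, then $U_j$ consists of the first restart $l\ge j$ of each ray, and $i(l)=r_l$.*

*Proof.* Ray $r_j$ is occupied at time $t_j$, so we can choose a set $V$ of $m-p$ other rays that are vacant at that time. Let $U_j$ consist of $j$ and the next restart of each ray in $V$. Summing Lemma 6 over all rays and using (1), we obtain
$$t_j\ \ge\ \sum_{l<j}K_l+\sum_{l\in U_j}K_l+s_j\sum_{i\notin V}\gamma_i . \tag{8}$$

The restarts in $U_j$ lie on distinct rays $k_0<k_1<\dots<k_{m-p}$. Necessarily $k_u\le p+u$, so we may give the label $p+u$ to the restart on ray $k_u$. Since $s_l\ge s_j\ge0$ for $l\in U_j$, inequality (7) gives
$$\sum_{l\in U_j}K_l\ \ge\ \sum_{l\in U_j}a_{i(l)}\tau_l+s_j\Big(\gamma_{r_j}+\sum_{i\in V}\gamma_i-\sum_{i\ge p}\gamma_i\Big).$$
We substitute this in (8). The total coefficient of $s_j$ on the right-hand side becomes
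$$\gamma_{r_j}+\sum_{i<p}\gamma_i\ \ge\ \gamma_{\bar r_j}+1-\omega .$$
Writing $t_j=s_j+B$, adding $D$ to both sides and rearranging proves the lemma. □

Whenever $N_l>0$, we write $\xi_l=\tau_l/N_l$. The following lemma turns the sum in Lemma 7 into a product.

**Lemma 8.** *Suppose that $N_j>0$, and let $j\le l_1<\dots<l_k$ be restarts with labels $i_1,\dots,i_k$. Let $E$ be the total charge of the restarts $l$ with $j\le l<l_k$ that are not in this list. Then*
$$N_j+\sum_{u=1}^ka_{i_u}\tau_{l_u}\ \ge\ N_j\prod_{u=1}^k(1+a_{i_u}\xi_{l_u})+a_{i_k}\xi_{l_k}E .$$

*Proof.* Put $G_0=N_j$ and $G_u=G_{u-1}+a_{i_u}\tau_{l_u}$. By (7), we have $N_{l_u}\ge G_{u-1}$ for every $u$, and also $N_{l_k}\ge G_{k-1}+E$. Therefore
$$G_u=G_{u-1}+a_{i_u}\xi_{l_u}N_{l_u}\ge(1+a_{i_u}\xi_{l_u})\,G_{u-1},$$
with the additional term $a_{i_k}\xi_{l_k}E$ when $u=k$. The claim follows by induction. □

*Proof of Theorem 2.* Choose any $J$ with $N_J>0$, and let $z=\inf_{j\ge J}\xi_j\ge0$. Lemmas 7 and 8 show that, for every $j\ge J$,
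$$\xi_j\ \ge\ \prod_{l\in U_j}(1+a_{i(l)}\xi_l)\ \ge\ P(z).$$
Taking the infimum gives $z\ge P(z)\ge1$. Thus $P(z)\le z$ has a positive solution, and $z\ge z_0$.

It remains to bound $B$. If $B\ge D$, there is nothing to prove, since $\kappa<1$. Otherwise $N_1=D-B>0$, and we may take $J=1$, so that $\xi_j\ge z_0$ for all $j$.

Choose $m-p$ rays that are vacant at time $B$, and let $U$ be the set of their first restarts. The $u$-th smallest of these rays has index at most $p+u$. Hence $U$ can be labelled by $p+1,\dots,m$. Lemma 6 at time $B$, together with (7), gives
$$B\ge\sum_{l\in U}K_l\ge\sum_{l\in U}a_{i(l)}\tau_l .$$
By Lemma 8,
$$D=N_1+B\ \ge\ (D-B)\prod_{i>p}(1+a_iz_0).$$
In view of (4), this is $B\ge\kappa D$. □

The term $E$ in Lemma 8 measures the loss caused by visiting a ray out of turn. At a Pareto-optimal vector, such a loss can be afforded only finitely often.

**Theorem 9.** *Let $p=1$ and let $c$ be Pareto-optimal. In every strategy that achieves $c$, the excursions that explore new territory eventually follow a fixed cyclic order of the $m$ rays.*

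*Proof.* From some time on, these excursions correspond one-to-one to the restarts. Take $D=0$ and fix $J$ with $N_J>0$. By Corollary 5, $z_0$ is the only positive solution of $P(z)\le z$. The preceding proof therefore shows that $\inf_{j\ge J'}\xi_j=z_0$ for every $J'\ge J$. Hence the numbers $\eta_j=\xi_j-z_0$, for $j\ge J$, are non-negative and satisfy $\liminf\eta_j=0$.

Call $j$ *regular* if $U_j=\{j,\dots,j+m-1\}$. If $j$ is irregular, then (7) gives $E\ge a_mz_0N_j$ in Lemma 8. Let $\theta$ be as in Corollary 5, and put $\delta=(a_mz_0)^2$. Expanding the product gives
$$\prod_{l\in U_j}(1+a_{r_l}\xi_l)\ge z_0+\sum_{l\in U_j}\theta_{r_l}\eta_l .$$
Consequently,
$$\eta_j\ \ge\ \sum_{l\in U_j}\theta_{r_l}\eta_l+\begin{cases}0,& j\text{ regular},\\ \delta,& j \text{ irregular}.\end{cases} \tag{9}$$

Let $j^*\ge J$ be irregular, and put $\delta'=\delta\min_i\theta_i$. We show by backward induction that $\eta_j\ge\delta'$ for $J\le j\le j^*$. If $j$ is irregular, then $\eta_j\ge\delta$. If $j$ is regular and one of $j+1,\dots,j+m-1$ is irregular, then (9) gives $\eta_j\ge\delta'$. In the remaining case $j+m-1<j^*$. Since $\sum_i\theta_i=1$, inequality (9) then shows that $\eta_j$ is at least a convex combination of $\eta_{j+1},\dots,\eta_{j+m-1}$, and the induction hypothesis applies.

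As $\liminf\eta_j=0$, only finitely many indices are irregular. Eventually any $m$ consecutive restarts lie on distinct rays, and so $r_{j+m}=r_j$. □

## 5. Further consequences and a limit to the characterization

### 5.1. Countably many rays

With infinitely many rays, we must allow a separate additive term $B_i$ on each ray. We call $c$ achievable if (1) holds with some finite $B_i$ in place of $B$.

**Theorem 10.** *Theorem 3 remains valid for countably many rays with ratios $c_1\le c_2\le\cdots$ and finitely many searchers, where $P(z)=\prod_{i\ge p}(1+a_iz)$.*

*Proof.* A strategy that achieves $c$ also achieves $(c_1,\dots,c_n)$ on the first $n$ rays, if time spent elsewhere is counted as idle. Hence (2) holds, and the sets
$$\Big\{z>0:\ \prod_{i=p}^n(1+a_iz)\le z\Big\},\qquad n>p,$$
are non-empty. They are compact and nested, so they have a common point $z$. It satisfies $P(z)\le z$.

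Conversely, let $P(z)\le z$. We adapt the strategy of Lemma 1, with $z$ in place of $z_0$ and with any $S_1>d_p/(a_pz)$. In round $k$, the moving searcher visits, in increasing order, those rays $i\in\{p,\dots,p+k\}$ that satisfy $a_izS_j>d_i$ at the beginning of the round. Ray $p$ is visited in every round, so $S_j\to\infty$ and every ray eventually joins for good.

Between the beginnings of two consecutive excursions $j'<j$ on ray $i$, each ray is visited at most once. Hence
$$S_j\le P(z)S_{j'}\le zS_{j'}=\frac{2x_{j'}+d_i}{a_i}.$$
The searcher's own cost $s$ at discovery is thus at most $\omega c_ih$ plus a constant depending on $i$. Keeping the searcher on each ray $i<p$ at distance $s/(\omega c_i)$ makes the total cost $s/\omega$, which completes the proof. □

For one searcher, $\sum_i2/(c_i-1)\le1/\mathrm e$ is therefore a sufficient condition, as one sees by taking $z=\mathrm e$. The constant is best possible, because $m/M_m\to1/\mathrm e$.

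### 5.2. Combining online algorithms

A *metrical task system* consists of a metric space, possibly infinite, and an initial point $o$. A task assigns a cost in $[0,\infty]$ to each point. On receiving a task, an algorithm moves to a point and pays the distance plus the cost of that point.

Following [14], we call $c$ *realizable* if the following holds in every metrical task system. For any deterministic online algorithms $A_1,\dots,A_m$, there are a deterministic online algorithm $A$ and a constant $B$ such that
$$\mathrm{cost}(A)\le c_i\,\mathrm{cost}(A_i)+B\qquad\text{for all } i \text{ and all task sequences}.$$

**Theorem 11.** *For finite $m\ge2$, the vector $c$ is realizable if and only if all $c_i>1$ and $\prod_i\big(1+2z/(c_i-1)\big)\le z$ for some $z>0$.*

*Proof.* We show that $c$ is realizable exactly when it is achievable by one searcher without turn cost.

Suppose that $c$ is achievable. We use the usual simulation (see [13]), with the excursions $(r_j,x_j)$ of Lemma 1. Put $T_j=2\sum_{l<j}x_l$. Let $C_i$ be the cost of $A_i$ up to and including the current task; we may assume that some $C_i$ is finite. Algorithm $A$ keeps an index $j$, initially 1. On each task it increases $j$ for as long as $C_{r_j}>x_j$, and then moves to the point chosen by $A_{r_j}$.

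By the triangle inequality, we may account for each change of index by a detour through $o$. Each abandoned index $l$ then costs at most $2x_l$, so $\mathrm{cost}(A)\le T_j+C_{r_j}$.

Fix $i$, and let $l\ge j$ be the first excursion on ray $i$ from $j$ onwards. The preceding excursion $l'$ on this ray, if there is one, has been abandoned. Hence $C_i\ge x_{l'}$, and (5) gives $T_l\le(c_i-1)C_i+B$. If $l=j$, then $\mathrm{cost}(A)\le T_l+C_i$. If $l>j$, then $\mathrm{cost}(A)\le T_j+x_j\le T_l$. In both cases $\mathrm{cost}(A)\le c_iC_i+B$.

Conversely, suppose that $c$ is realizable, and take the star itself as the metric space. For positive integers $g_1,\dots,g_m$, consider the task that costs 0 at the point at distance $g_i$ on ray $i$, for each $i$, and $\infty$ elsewhere. Algorithm $A_i$ always chooses the point on ray $i$. We begin with all $g_i=1$. After each answer of $A$, we increase $g_i$ by one on the ray that it chose. Then $\mathrm{cost}(A_i)=g_i$.

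Each move of $A$ has length at least 1, so its moves define a search strategy for all time. At any time $t$ during the answer to the task $(g_1,\dots,g_m)$, we have $h_i(t)\ge g_i-1$ and $t\le c_ig_i+B$. Thus (1) holds with additive term $B+c_m$, and $c$ is achievable. □

### 5.3. Prescribed additive terms

We finally show that a comparable description should not be expected when the additive terms are also prescribed ray by ray. The reduction is in the spirit of the hardness of scheduling with set-up times and deadlines [11].

**Theorem 12.** *Given rational $c_i,d_i,B_i$, it is NP-hard to decide whether one searcher can find every target on each ray $i$ by time $c_ih+B_i$. This holds even if the $B_i$ take only two values.*

*Proof.* We reduce from Partition. Let $b_1,\dots,b_n$ be positive integers with sum $2W$, where $W$ is an integer, and put $H=1000W^2$. We use the following $n+2$ rays, with $c_i=1+2/a_i$.

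| ray | $d_i$ | $a_i$ | $B_i$ |
|---|---|---|---|
| item $i$, $1\le i\le n$ | $b_i$ | $b_i/H$ | $3W+\frac12$ |
| $Y$ | $4W$ | $1/H^2$ | $3W+\frac12$ |
| $Z$ | $H$ | $1/H^2$ | $9W+\frac12$ |

All turn costs are positive, so a strategy is a sequence of excursions. The *length* of an excursion is twice its depth.

Suppose that a strategy meets the guarantees. Each ray $i$ is first entered by time $B_i$. Since $d_Y>3W+\frac12$, the first excursion on every item precedes the first excursion on $Y$. The latter precedes the first excursion on $Z$, which ends at some time $t\ge H+4W$.

At time $t$ the searcher is at the origin, so it cannot pass the depth $h=h_i(t)$ on item $i$ before time $t+h$. Hence $t+h\le c_ih+B_i$, which gives $2h\ge a_i(t-B_i)\ge b_i$. Thus, before $Z$ is entered, every item $i$ has had an excursion of cost at least $2b_i$.

Let $I$ be the set of items visited exactly once before $Z$ is entered, and let $b(I)=\sum_{i\in I}b_i$. The deadlines for entering $Y$ and $Z$ give, respectively,
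$$2W+b(I)\le3W+\tfrac12,\qquad 4W+2b(I)+3\big(2W-b(I)\big)\le9W+\tfrac12 .$$
It follows that $b(I)=W$.

Conversely, let $b(I)=W$, and put $\varepsilon=1/(20W)$. The searcher proceeds as follows.

1. It visits each item $i$, with length $(1+\varepsilon)b_i$ if $i\in I$ and with length $\varepsilon b_i$ otherwise.
2. It visits $Y$ with length $\varepsilon$.
3. It visits each item $i\notin I$ with length $(1+\varepsilon)b_i$.
4. It visits $Z$ with length $\varepsilon$.
5. It repeats rounds in the order $1,\dots,n,Y,Z$. An excursion on ray $i$ that begins at time $T$ has length $4a_iT$.

It suffices to check that every excursion on ray $i$ begins by time $B_i+\ell/a_i$, where $\ell$ is the length of the preceding excursion on that ray, or $0$ if there is none.

Step 1 ends at time $3W+0.1$, and step 3 ends by time $9W+0.2$. So all first excursions are on time. The excursions of step 3 are on time because $\varepsilon b_i/a_i=50W$.

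Step 4 ends by time $H+10W$. In the first round of step 5, item $i$ costs at most $9b_i$, so every excursion of this round begins by time $H+33W$. This is on time, since $(1+\varepsilon)b_i/a_i=H+50W$ and $\varepsilon H^2=50WH$.

Finally, suppose that an excursion of step 5 begins at time $T\ge H$. The next excursion on the same ray begins by time
$$\Big(T+\sum_kd_k\Big)\prod_k(1+4a_k)\le4T=\ell/a_i ,$$
as required. □

## 6. Conclusion

In this paper we determined the region of ray-dependent ratios that deterministic searchers can achieve on a star under the total-cost measure. The lower bound applies to all orders of visits at once, and so it needs neither an exchange argument nor a limit of dual solutions.

Several questions remain open. For general turn costs, Theorem 4 only bounds the optimal common additive term from both sides, and Theorem 12 does not settle the complexity of computing it. Our result for several searchers concerns their total cost, and we have not addressed the elapsed-time version of the question raised in [4]. It would also be interesting to determine the corresponding region for randomized strategies.

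## References

[1] S. Alpern and S. Gal. *The theory of search games and rendezvous*. Kluwer Academic Publishers, 2003.

[2] S. Angelopoulos. Online search with a hint. In *Proc. of ITCS*, 2021.

[3] S. Angelopoulos. Competitive search in the line and the star with predictions. In *Proc. of MFCS*, 2023.

[4] S. Angelopoulos, D. Arsénio, and C. Dürr. Infinite linear programming and online searching with turn cost. *Theoretical Computer Science*, 2017. doi:10.1016/j.tcs.2017.01.013.

[5] S. Angelopoulos, D. Arsénio, C. Dürr, and A. López-Ortiz. Multi-processor search and scheduling problems with setup cost. *Theory of Computing Systems*, 60, 2017.

[6] S. Angelopoulos and K. Panagiotou. Optimal strategies for weighted ray search. arXiv:1704.03777.

[7] Y. Azar, A.Z. Broder, and M.S. Manasse. On-line choice of on-line algorithms. In *Proc. of SODA*, 1993.

[8] R. Baeza-Yates, J. Culberson, and G. Rawlins. Searching in the plane. *Information and Computation*, 106, 1993.

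[9] A. Beck and D.J. Newman. Yet more on the linear search problem. *Israel J. of Math.*, 8:419–429, 1970.

[10] P. Bose and J.-L. De Carufel. Towards a general framework for searching on a line and searching on $m$ rays. arXiv:1408.6812.

[11] J. Bruno and P. Downey. Complexity of task sequencing with deadlines, set-up times and changeover costs. *SIAM J. on Computing*, 7:393–404, 1978.

[12] E.D. Demaine, S.P. Fekete, and S. Gal. Online searching with turn cost. *Theoretical Computer Science*, 361:342–355, 2006.

[13] A. Fiat, D.P. Foster, H. Karloff, Y. Rabani, Y. Ravid, and S. Vishwanathan. Competitive algorithms for layered graph traversal. *SIAM J. on Computing*, 28, 1998.

[14] A. Fiat, R.M. Karp, M. Luby, L.A. McGeoch, D.D. Sleator, and N.E. Young. Competitive paging algorithms. *Journal of Algorithms*, 12:685–699, 1991.

[15] S. Gal. Minimax solutions for linear search problems. *SIAM J. on Applied Math.*, 27:17–30, 1974.

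[16] M.-Y. Kao, Y. Ma, M. Sipser, and Y.L. Yin. Optimal constructions of hybrid algorithms. *Journal of Algorithms*, 29(1):142–164, 1998.

[17] A. Kupavskii and E. Welzl. Lower bounds for searching robots, some faulty. arXiv:1707.05077.

[18] A. López-Ortiz and S. Schuierer. On-line parallel heuristics, processor scheduling and robot searching under the competitive framework. *Theoretical Computer Science*, 310:527–537, 2004.

[19] J.L. Massey and P. Mathys. The collision channel without feedback. *IEEE Trans. on Information Theory*, 31:192–204, 1985.
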